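# Fronts outrun bulk oscillations in a next generation neural field with slow excitatory synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Next generation neural fields describe the synchrony of a spiking network as well as its firing rate, and their active state can oscillate even when the coupling is purely excitatory. Simulations by Byrne, Avitabile and Coombes show such an oscillation invading resting tissue through two fronts that appear to have different speeds. The analysis of these structures was left open. We carry it out for one excitatory conductance with an exponential kernel, a large synaptic time constant $\tau$, and heterogeneity $0<\Delta\le\tau^{-3/2}$. We assume that the associated rate model is bistable, favours the active state, and is monotone up to that state. We prove that there is a unique travelling front, and that it attracts all front-like initial data in the co-moving frame, whatever their synchrony. Bulk oscillations appear when $\Delta$ falls below $\kappa/(8\pi\tau^2)$ to leading order, where $\kappa$ is the coupling strength, but no defect joins them to the rest state. The invasion splits instead into a front with speed of order $\tau^{-1}$ and a second interface that spreads at speed at most $O(\tau^{-2})$. Between them lies a growing plateau of the unstable equilibrium or, below a second explicit threshold of order $\tau^{-4}$, a periodic wavetrain.

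## I. Introduction

When a wave of activity recruits quiescent cortex, it changes both how fast neurons fire and how coherently they do so. Standard neural fields describe only the first effect, and for excitatory coupling their fronts are well understood. Ermentrout and McLeod [1] proved existence and uniqueness, and Chen [2] proved global stability, extending the theory of Fife and McLeod [3]. These results rest on a comparison principle.

Spiking networks generally lack such a principle. Oşan, Rubin and Ermentrout [4] constructed waves in a $\theta$-neuron network from the input generated by the first spike of each cell. Multi-spike waves of leaky integrate-and-fire neurons have been studied by a combination of analysis and numerics [5, 6]. The Ott–Antonsen reduction [7] gives exact field equations for $\theta$-neurons [8–11], and their bumps and waves have been explored by continuation and self-consistency methods [11–14].

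Byrne, Avitabile and Coombes [11] introduced such a field with conductance-based synapses. They computed fronts joining a rest state to an active equilibrium. They also simulated the invasion of the rest state by an oscillation, and saw two fronts that seemed to move at different speeds. They left the analysis of these connections, known as defects, as an open problem, and suggested that fronts between oscillatory states could describe the spread of a seizure.

In this paper we resolve the problem of invasion into the rest state for slow synapses and weak heterogeneity, under the bistability hypothesis (H) of §II. We find the front selected by every front-like initial condition, and we identify its wake outside a narrow window around one threshold. Fronts joining rest to a periodic orbit do exist, but that orbit is a short wavetrain and never the bulk oscillation. An invasion by the bulk oscillation must therefore split in two.

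The closest results concern reaction–diffusion systems near the onset of an instability. Sandstede and Scheel [15] showed that modulated fronts fail to bifurcate when the state behind a front destabilises. Ghazaryan and Sandstede [16] and Beck, Ghazaryan and Sandstede [17] proved that the front can then outrun small perturbations. Our results allow large initial data and hold far from onset, up to the limit in which the oscillation becomes a train of synchronous spike volleys.

It is a classical idea that slow synapses reduce a spiking network to a rate model [18]. That reduction alone cannot decide our question, since the wake may be unstable and would amplify any persistent error. The main new ingredient compares the *differences* between two spiking populations with those of the rate model, uniformly through the firing threshold and as $\Delta\to0$.

We state the model and the results in §II. The front is constructed and shown to be attracting in §III. In §IV we analyse its wake and prove the splitting, and §V discusses what remains open. Two technical arguments are given in the appendices.

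## II. The model

We use the single-conductance model of [11], posed on the real line:

$$
\begin{aligned}
\partial_t z&=-\tfrac i2(z-1)^2+\tfrac12(z+1)^2\,[\,i(\eta_0+vg)-\Delta\,]-\tfrac g2(z^2-1),\\
(1+\tau\partial_t)g&=K,\qquad (1+\tau\partial_t)K=\kappa\, w\otimes r,\qquad r=\frac1\pi\frac{1-|z|^2}{|1+z|^2}.
\end{aligned}\tag{1}
$$

Here $z$ is the Kuramoto order parameter, $r$ the firing rate, $g$ the conductance and $v$ its reversal potential. The background drives are Lorentzian, with centre $\eta_0$ and half width $\Delta$. The symbol $\otimes$ denotes spatial convolution, and $w(x)=e^{-|x|}/2$. We write $\Phi=(z,g,K)$ and consider continuous solutions with $|z|<1$.

For constant $g$ and $\Delta=0$, a neuron fires at the rate $F(g)/\kappa$, where

$$
F(g)=\frac\kappa\pi\sqrt{Q(g)_+},\qquad Q(g)=\eta_0+vg-g^2/4 .
$$

We fix $\eta_0<0$ and $v,\kappa>0$, and assume throughout:

**(H)** *The equation $F(g)=g$ has two positive roots $g_0<g_+$, with $g_+<2v$ and $\int_0^{g_+}(F(g)-g)\,dg>0$.*

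The condition $g_+<2v$ places the active state on the increasing part of $F$, and is automatic if $\kappa\le2\pi$. Hypothesis (H) holds for the values $(\eta_0,v,\kappa)=(-3,4,5)$ and $(-5,10,5)$ used for fronts in [11].

Let $\vartheta\in(0,g_0)$ be the firing threshold, that is, the smaller zero of $Q$. Concavity gives $0<F'(g_+)<1$, and we fix $\ell\in(F'(g_+),1)$. The rate model

$$
(1+\partial_s)^2g=w\otimes F(g),\qquad s=t/\tau, \tag{2}
$$

has a front from $g_+$ to $0$ with a speed $c_0>0$ (Lemma 3).

Homogeneous equilibria of (1) satisfy $g=(\kappa/\pi)\operatorname{Re}\sqrt{Q(g)+i\Delta}$. For small $\Delta$ there is a rest state $\Phi_-$ with $g$ near $0$, and an active state $\Phi_+$ with $g$ near $g_+$ and order parameter $z_+$. We measure synchrony relative to the latter by

$$
\mathcal S=|z-z_+|/|1-\bar z_+z|.
$$

This vanishes in the asynchronous active state and equals $1$ at full synchrony.

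### A. Main results

Fix $0<\rho<\min(1,g_0,g_+-g_0)$. A solution is *front-like* if at $t=0$ it satisfies $\sup|z|<1$, $0\le g,K\le2v$, and

$$
\liminf_{x\to-\infty}\min(g,K)\ge g_0+\rho,\qquad \limsup_{x\to+\infty}\max(g,K)\le g_0-\rho. \tag{3}
$$

A *defect* is a bounded solution, defined for all $t$, that is time-periodic in some uniformly moving frame.

In the following theorems we assume (H), $\tau\ge\tau_0$ and $0<\Delta\le\tau^{-3/2}$. The positive constants $\tau_0,\mu,N$ depend only on $\eta_0,v,\kappa,\rho$. The terms $o(1)$ tend to zero as $\tau\to\infty$, uniformly in $\Delta$.

**Theorem 1 (selection of the front).** *There is a front-like travelling wave $\Phi_*(x-ct/\tau)$ with $c=c_0+o(1)$ and $\Phi_*(+\infty)=\Phi_-$. For every front-like solution there are $\sigma\in\mathbb R$ and $C_*,\gamma>0$ such that*

$$
|\Phi(x,t)-\Phi_*(x-ct/\tau-\sigma)|\le C_*\left(e^{-\gamma t}+e^{-\mu(x-Nt/\tau^2)}\right) \tag{4}
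$$

*for all $x$ and all $t\ge0$. Every defect satisfying (3) is a translate of this wave.*

**Theorem 2 (the wake).** *Define*

$$
\Delta_2=\frac{\kappa}{8\pi\tau^2},\qquad \Delta_4=\frac{\kappa^3c_0^2}{32\pi^3g_+^2\tau^4}.
$$

1. *If $\Delta\le(1-\rho)\Delta_2$, then $\Phi_+$ is linearly unstable. There is a bulk oscillation, meaning a spatially homogeneous periodic solution $\Phi_b(t)$, with $g,K=g_++o(1)$ and $\mathcal S^2=1-\Delta/\Delta_2+o(1)$.*
2. *If $\Delta\ge(1+\rho)\Delta_4$, then $\Phi_*(-\infty)=\Phi_+$.*
3. *If $\Delta\le(1-\rho)\Delta_4$, then $\Phi_*$ converges at $-\infty$ to a periodic orbit of the travelling wave equations. This wavetrain has $\mathcal S^2=1-\Delta/\Delta_4+o(1)$ and wavelength $(1+o(1))\kappa c_0/(g_+\tau)$.*

**Theorem 3 (splitting).** *Let $\Delta\le(1-\rho)\Delta_2$. No defect joins $\Phi_b$ to $\Phi_-$. A front-like solution that initially equals $\Phi_b(0)$ on a left half-line satisfies both (4) and*

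$$
|\Phi(x,t)-\Phi_b(t)|\le C_*e^{\mu(x+Nt/\tau^2)}. \tag{5}
$$

Such a solution converges uniformly to the bulk oscillation on $x\le-2Nt/\tau^2$, and to the travelling front on $x\ge2Nt/\tau^2$. The front is at $x\approx c_0t/\tau$, so its wake fills all but a fraction $O(1/\tau)$ of the invaded tissue. For $(1+\rho)\Delta_4\le\Delta\le(1-\rho)\Delta_2$, that wake is a linearly unstable equilibrium.

The uniformity in $\Delta$ also gives a result for identical neurons, with every spike transmitted.

**Corollary.** *Assume (H) and $\tau\ge\tau_0$. Consider the network*

$$
\partial_t\theta=1-\cos\theta+(1+\cos\theta)(\eta_0+vg)-g\sin\theta,\qquad (1+\tau\partial_t)^2g=\kappa\,w\otimes\sum_j\delta(t-t_j(x)),
$$

*where $t_j(x)$ are the times at which $\theta=\pi$ modulo $2\pi$. It has a travelling front that invades the rest state and in which every neuron fires infinitely often.*

### B. Slow synapse limit

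From now on $\epsilon=1/\tau$ is small, $\Delta\le\epsilon^{3/2}$, and time is $s=\epsilon t$. Constants $C$ are independent of $\epsilon$ and $\Delta$. The constants $C_*$ and $\gamma$ may depend on both, and on the solution. Inequalities between vectors hold componentwise.

Put $m=i(1-z)/(1+z)$ and $y=m-g/2$. Then $\operatorname{Im}m=\pi r>0$, and at each site

$$
\epsilon m'=m^2+\eta_0+i\Delta+g(v-m),\qquad \epsilon y'=y^2+q,\qquad q=Q(g)+i\Delta-\epsilon g'/2. \tag{6}
$$

The first lemma is the familiar Möbius contraction; see [14].

**Lemma 1.** *For inputs bounded by a fixed constant, $1-|z(s)|^2\ge\gamma$ for $s\ge1$, and*

$$
|z_1-z_2|(s)\le C_*\Big(e^{-\gamma s}|z_1-z_2|(0)+\int_0^se^{-\gamma(s-s')}|g_1-g_2|\,ds'\Big).
$$

*Proof.* We have $\epsilon(1-|z|^2)'=\Delta|1+z|^2+O(1-|z|^2)$. The solution cannot linger at $z=-1$, where $\epsilon z'=-2i$. Each time-one map therefore sends the disc holomorphically into a fixed compact subset, and so contracts the hyperbolic metric uniformly. It is also Lipschitz in the input in $L^1$. ∎

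**Lemma 2.** *If $|g|,|g'|\le M$ on an interval $J$ of length at most one, then $|\int_J(\kappa r-F(g))\,ds|\le C_M\epsilon^{1/3}$, whatever the initial state.*

*Proof.* For any positive Lipschitz function $k$, equation (6) gives

$$
y=ik+\epsilon\,\partial_s\log(y+ik)-\frac{q-k^2+i\epsilon k'}{y+ik}. \tag{7}
$$

Write $Q=Q_+-Q_-$, and take $a=\epsilon^{1/3}$ and $k=(Q_++a^2)^{1/2}$. The numerator in (7) is $-Q_-+O(a^2)$, and $|y+ik|\ge a$. Hence

$$
\pi r=k+\epsilon\,\partial_s\arg(y+ik)+Q_-\operatorname{Im}(y+ik)^{-1}+O(a).
$$

The argument lies in $(0,\pi)$ and the third term is nonpositive, which gives the upper bound.

For the lower bound, multiply by $\chi=\min(1,Q_+/a^2)$, which removes the third term. Integrate by parts, using $r\ge\chi r$, $\chi k\ge\sqrt{Q_+}-a$ and $|\chi'|\le Ca^{-2}$. ∎

Let $\alpha(s)=se^{-s}$, and let $*$ denote temporal convolution starting at $s=0$. Define

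$$
R=\alpha*(\kappa r-F(g)),\qquad u=(g,K)-w\otimes(R,R+\partial_sR).
$$

Then

$$
\partial_su_1=u_2-u_1,\qquad \partial_su_2=w\otimes F(g)-u_2. \tag{8}
$$

Since $0\le F\le F(2v)<2v$, a front-like solution has $0\le u\le2v$. As long as $g,K\le3v$, Lemma 2 gives $R,\partial_sR=O(\epsilon^{1/3})$. By continuation and Lemma 1 the solution is global, and $(g,K)=u+O(\epsilon^{1/3})$.

These estimates are unchanged if we redefine $F(g)=F(2v)$ for $g>2v$, so that $F$ is nondecreasing. Because $F$ is $\frac12$-Hölder, $u$ solves the rate model with a forcing of size $O(\epsilon^{1/6})$ in its second equation.

## III. Fronts

### A. Approach to the rate model front

The next three lemmas are proved in Appendix A. We write $\xi=c_0s-x$.

**Lemma 3.** *Equation (2) has a front $(g,K)=U(\xi)=(G,H)(\xi)$ with $c_0>0$ and $G(0)=\vartheta$, increasing from $(0,0)$ to $(g_+,g_+)$. It satisfies $U'>0$, $|U''|\le U'$ and $U'(\pm\infty)=0$.*

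**Lemma 4.** *Let $\delta>0$ and $\epsilon\le\epsilon_0(\delta)$. For every front-like solution there is a Lipschitz function $X$ such that, for all large $s$,*

$$
|X'-c_0|\le\delta,\qquad \sup_x|(g,K)(x,s)-U(X(s)-x)|\le\delta. \tag{9}
$$

**Lemma 5.** *There are $T\ge1$ and $C$ with the following property. If*

$$
\partial_s\phi_1=\phi_2-\phi_1,\qquad\partial_s\phi_2=w\otimes(F'(G)\phi_1)-\phi_2 \tag{10}
$$

*and $|\phi(\cdot,0)|\le1$, then $|\phi(\cdot,T)-\varsigma U'|\le1/8$ for some number $|\varsigma|\le C$.*

### B. Response of a spiking population

A small change of input shifts many spike times, so the firing rates of two populations need not be close pointwise. We show that the synapse nevertheless sees the response predicted by the rate model.

Let $\|\psi\|_s$ be the $L^4$ norm on $(s-1,s)\cap(0,\infty)$. Fix $M$, and let $C\epsilon\le\beta\le1$ with $C$ large. Consider two populations $(g,m)$ and $(\tilde g,\tilde m)$ obeying (6), and a weight $W(s)>0$ with $|W'|\le W/4$. We call the pair *regular* on $[0,S]$ if there is a crossing time $s_c$ for which the following hold on that interval.

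- Both inputs satisfy $0\le g\le2v-1/M$ and $|g'|\le M$, and $\int|g''|\le M$ on unit intervals.
- Both satisfy $g\le\vartheta-1/M$ for $s\le s_c-1$, $g'\ge1/M$ for $|s-s_c|\le1$, and $g\ge\vartheta+1/M$ for $s\ge s_c+1$.
- $W(s')\le Me^{-\beta(s-s')}W(s)$ for $s_c-1\le s'\le s$.
- Either (a) $s_c\ge1$, $|m(0)-\tilde m(0)|\le W(0)$, and both initial states satisfy (11) below; or (b) $s_c=-1$ and $m(0)=\tilde m(0)$.

The condition in case (a) says that the populations start near rest:

$$
|y(0)+\sqrt{-\eta_0}|\le\tfrac12\sqrt{-\eta_0},\qquad \operatorname{Im}y(0)\le\epsilon^{7/6}. \tag{11}
$$

Put $\psi=g-\tilde g$ and $A^0=\int_0^1F'(\tilde g+p\psi)\,dp$, so that $F(g)-F(\tilde g)=A^0\psi$. Also put

$$
\nu=\epsilon^{1/6}+\epsilon/\beta.
$$

**Lemma 6.** *Suppose that the pair is regular and $\|\psi\|_s\le W(s)$ for $s\le S$. Then there is a function $A$ such that*

$$
\|\alpha*\kappa(r-\tilde r)-\alpha*(A\psi)\|_s\le C\nu W(s),\qquad s\le S.
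$$

*On every interval $J$ of length at most one, $A$ and $A^0$ have $L^{4/3}$ norm at most $C$, and $|\int_J(A-A^0)|\le C\epsilon^{1/3}$.*

The proof is in Appendix B. For the field it has the following consequence.

**Lemma 7.** *Consider two solutions of (1) with the a priori bounds of §II B, and a weight with $|\partial_xW|,|\partial_sW|\le W/4$. Suppose that the initial differences of $g$ and $K$ are at most $W(x,0)$, and that $\|\psi\|_s\le W$ for $s\le S$. Suppose also that at each $x$ either the pair is regular or $W\ge1$ on $[0,S]$. Then $\|R-\tilde R\|_s\le C\nu W$ for $s\le S$.*

*Proof.* At sites with $W\ge1$, Lemma 2 gives the conclusion. It also bounds $\alpha*(r-\tilde r)$ and its time derivative by $CW$.

At regular sites, Hölder's inequality bounds $\alpha*(A\psi)$ and its time derivative by $CW$. The synapse equation and Lemma 6 therefore give, at every site,

$$
\psi=\psi_1+\psi_2,\qquad|\psi_1|+|\partial_s\psi_1|\le CW,\qquad\|\psi_2\|_s\le C\nu W.
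$$

At a regular site, $R-\tilde R$ differs from $\alpha*((A-A^0)\psi)$ by at most $C\nu W$ in norm. The part containing $\psi_1$ is $O(\epsilon^{1/3}W)$ by integration by parts. The part containing $\psi_2$ is $O(\nu W)$ by Hölder's inequality. ∎

### C. Convergence

**Lemma 8.** *There are $\mu,N,\delta>0$ such that the following holds for small $\epsilon$, with $\beta=\mu N\epsilon$. Let $\Phi$ and $\tilde\Phi$ be solutions that each satisfy (9), and let $(\tilde g,\tilde K)$ be initially Lipschitz in $x$. Then, for some $\sigma$,*

$$
|\Phi(x,s)-\tilde\Phi(x-\sigma,s)|\le C_*(e^{-\gamma s}+e^{\beta s-\mu x}).
$$

*Proof.* Take $T$ from Lemma 5. We choose in turn a small $\mu$, a small $d>0$, a much smaller $\delta$, a large $N$ and a small $\epsilon$. Subscripts on constants show their dependence on these choices.

*Preparation.* Restart both solutions at a late time, defining $R$ and $u$ from that time. Translate them so that both fronts start at $0$, and let $X$ be the position of the front of $\tilde\Phi$. Differentiating the synapse equation in $x$ puts the derivative on $w$. Lemma 2 and (9) then show that

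$$
\partial_x\tilde u+U'(X(s)-x)\ \text{ is uniformly small},\qquad|\partial_x\tilde g|\le C. \tag{12}
$$

For a fixed large $x_0$, the sites $x\ge x_0-1$ have received a small input for as long as we please. For such inputs (6) leaves invariant the set

$$
|y+\sqrt{-\eta_0}|\le\tfrac14\sqrt{-\eta_0},\qquad0<\operatorname{Im}y\le C\Delta. \tag{13}
$$

By Lemma 1, both solutions therefore satisfy (11) at these sites.

*The induction.* Define

$$
W=d\,e^{\beta s}\big(e^{-\mu X(s)}+e^{-\mu x}\big),\qquad W_n=W(\cdot,nT),\qquad d_n=d\,e^{\beta nT-\mu X(nT)}.
$$

The $d_n$ decrease geometrically, with ratio at most $e^{-\mu c_0T/2}$. Since $\mu$ is small, $W_{n+1}\ge W_n/2$. Let $J_n=[nT,(n+1)T]$, and let a superscript $\sigma$ denote translation by $\sigma$ to the right. We construct $\sigma_0=0,\sigma_1,\dots$ such that

$$
|u-\tilde u^{\sigma_n}|(\cdot,nT)\le W_n, \tag{14}
$$

$$
\|g-\tilde g^{\sigma_n}\|_{L^4(J_n)}\le C_TW_n,\qquad|\sigma_{n+1}-\sigma_n|\le Cd_n. \tag{15}
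$$

For $n=0$, (14) follows from (9). Assume (14) up to $n$ and (15) up to $n-1$, and put $\psi=g-\tilde g^{\sigma_n}$. Since $|\sigma_n-\sigma_j|\le C_\mu d_j$, we have $\|\psi\|_s\le C_\mu W$ for $s\le nT$.

Let $E$ be the least number, not smaller than $Ce^{\mu x_0}/d$, such that $\|\psi\|_s\le EW$ for all $x$ and all $s\le(n+1)T$. It is finite. The weight $EW$ exceeds $1$ for $x\le x_0$, and dominates the initial differences required in Lemma 7.

By (9) and (14), the conductance variables of both solutions remain within $C_\mu d$ of $U(X(s)-x)$ up to time $(n+1)T$. Recall that $g'=K-g$, and that Lemma 2 bounds $\int|g''|$. Thus the pair is regular at each $x\ge x_0$, with $X(s_c)=x$ and with $M$ independent of our choices. Lemma 7 gives $\|R-\tilde R^{\sigma_n}\|_s\le C\nu EW$.

By (8), the difference $\phi=u-\tilde u^{\sigma_n}$ satisfies

$$
\partial_s\phi_1=\phi_2-\phi_1,\qquad\partial_s\phi_2=w\otimes\big[A^0\big(\phi_1+w\otimes(R-\tilde R^{\sigma_n})\big)\big]-\phi_2.
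$$

On $J_n$ we compare $\phi/W_n$ with the solution of (10) that has the same initial value, taking $\xi=X(nT)+c_0(s-nT)-x$. There are three discrepancies.

1. The kernel $w(x-x')W_n(x')/W_n(x)$ differs from $w$ by $O(\mu)$ in $L^1$.
2. The quantity $\omega=\sup_x\int_{J_n}|A^0-F'(G)|\,ds$ tends to zero with $d$. Indeed the integrand is bounded in $L^{4/3}$, and tends to zero uniformly away from the crossing.
3. The term containing $R-\tilde R^{\sigma_n}$ has time integral at most $C_T\nu E$.

By variation of constants, the two solutions differ by at most $C_T(\mu+\omega+\nu E)$. In particular $\|\psi\|_{L^4(J_n)}\le C_T(1+\nu E)W_n$, so that

$$
E\le C_{\mu,d}+C_T\nu E.
$$

For large $N$ and small $\epsilon$, it follows that $E\le2C_{\mu,d}$ and that $\nu E$ is as small as we wish. This proves the first part of (15).

Lemma 5 now gives $|\phi/W_n-\varsigma U'|\le1/4$ at time $(n+1)T$. Put $\sigma_{n+1}=\sigma_n+2\varsigma d_n$. By (12), this changes $\tilde u^{\sigma_n}$ by $2\varsigma d_nU'$, up to a small multiple of $d_n$. Moreover $(2d_n/W_n-1)U'\to0$ uniformly as $\mu\to0$, since $U'(\pm\infty)=0$. Hence

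$$
|u-\tilde u^{\sigma_{n+1}}|(\cdot,(n+1)T)\le W_n/2\le W_{n+1},
$$

which closes the induction.

The shifts converge to some $\sigma$, and $\|g-\tilde g^\sigma\|_s\le C_\mu W$. Lemma 1 turns this into the stated pointwise bound for $z$. The synapse equation then gives it for $g$ and $K$. ∎

*Proof of Theorem 1.* Let $\tilde\Phi$ start from $z=0$ and $(g,K)=U(-x)$. By the Lipschitz bounds on $\tilde g$ and Lemma 1, the translates $\tilde\Phi(x+X(s_j),s+s_j)$ converge along some sequence $s_j\to\infty$ to an entire solution $\Phi_\infty$.

Apply Lemma 8 to $\tilde\Phi$ and its time translate by any $s_0>0$. In the limit,

$$
\Phi_\infty(x,s+s_0)=\Phi_\infty(x-\sigma(s_0),s).
$$

By (9), $\Phi_\infty$ is not periodic in $x$, so $\sigma(s_0)$ is unique and additive. Also $|\sigma(s_0)-c_0s_0|\le\delta s_0+C\delta$. Hence $\sigma(s_0)=cs_0$ with $|c-c_0|\le\delta$, and $\Phi_\infty$ is a front-like travelling wave $\Phi_*$. Taking it as the reference solution in Lemma 8 proves (4). Lemma 4 applies to it with any $\delta$, so $c=c_0+o(1)$.

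Any limit of translates of $\Phi_*$ towards $+\infty$ is an entire solution with $g\le\delta$, and so satisfies (13). Compare it with $\Phi_-$, and let $\psi$ be the difference of the conductances. The difference of the equations (6) gives $|m-m_-|\le C\|\psi\|_\infty$, and its imaginary part then gives $|r-r_-|\le C\Delta\|\psi\|_\infty$. The synapse equation forces $\psi=0$. Thus $\Phi_*(+\infty)=\Phi_-$.

Finally, consider a defect satisfying (3). Identity (7) with $k=1$ gives $\int_Jr\le C(1+\epsilon\sup|g'|)$ on unit intervals, because $Q$ is bounded above. The synapse equation then bounds $g$ and $K$ by a universal constant. Lemmas 1 and 2 now give $\sup|z|<1$ and $0\le g,K<2v$, so the defect is front-like.

By Lemma 4 its speed $c'$ is close to $c_0$. If $s_0$ is its period, then (4) gives

$$
\Phi(x,s)=\Phi(x+jc's_0,s+js_0)=\lim_{j\to\infty}\Phi_*\big(x-cs-\sigma+j(c'-c)s_0\big).
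$$

Condition (3) forces $c'=c$, so the defect is a translate of the wave. ∎

*Proof of the Corollary.* Fix $\tau$ and let $\Delta\to0$, normalising the fronts to be close to $U$. The speeds and the profiles $(z,g)$ converge locally uniformly along a subsequence. By (13) the limit has $|z|=1$ far ahead of the front, and hence everywhere. So $z=e^{i\theta}$ solves the $\theta$-equation.

The spike times are isolated, and $r\to0$ away from them. By (7) with $k=1$, we have $\pi r=\epsilon\,\partial_s\arg(y+i)+O(1)$. In the limit this argument jumps by $\pi$ at each spike, so $r\,dt$ converges to a unit mass there. Lemma 2 lets us pass to the limit in the synapse equation. There are no spikes far ahead of the front. There are infinitely many behind it, since $g$ stays near $g_+$. ∎

## IV. Oscillations behind the front

### A. Bulk oscillations and wavetrains

At a fixed site, both homogeneous solutions and the travelling front satisfy $P(\partial_s)g=\kappa r$. The polynomials are

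$$
P(\lambda)=(1+\lambda)^2\quad(n=2),\qquad P(\lambda)=(1-\lambda^2/c^2)(1+\lambda)^2\quad(n=4),
$$

respectively, where $n$ is the degree. The two extra powers for the front account for the gap between $\Delta_2$ and $\Delta_4$.

Let $P_n$ be the leading coefficient of $P$, and $\Gamma$ its decaying Green's function. It is nonnegative and has unit mass. Its derivatives of order below $n$, and also $\Gamma^{(n)}-\delta_0/P_n$, are piecewise smooth and decay exponentially.

*Proof of Theorem 2.* We treat both cases together. Let $g_*$ be the conductance of $\Phi_+$. In this section we set

$$
h=g-g_*,\quad k=\sqrt{Q(g_*)+i\Delta},\quad\zeta=\frac{ik-(m-g_*/2)}{ik+(m-g_*/2)},\quad b_\pm=\frac{iQ'(g_*)}{2k}\pm\frac12 .
$$

Then $k=k_++O(\Delta)$ with $k_+=\pi g_+/\kappa$, and $|\zeta|=\mathcal S+O(\Delta)$. The variable $\zeta$ ranges over a disc whose boundary passes through $-1$ and lies within $O(\Delta)$ of the unit circle. Equation (6) becomes

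$$
\epsilon\zeta'=2ik\zeta+hB,\qquad B=(1+\zeta)(b_++b_-\zeta). \tag{16}
$$

For the front, $|h|\le\delta$ on a half-line $[s_1,\infty)$ that starts a bounded time after the crossing, where $\delta$ is small and fixed. For $n=2$ we start at $s_1=0$ with $g=K=g_+$ and $1-\mathcal S\le\epsilon^2$. Comparison with the constants $g_+\pm C\epsilon^{1/6}$ in (8) again gives $|h|\le\delta$. Convolutions are now taken over $[s_1,\infty)$.

*Step 1: the conductance.* Define $L_1=\log(1+\zeta)$ and $L_{j+1}=\int_0^\zeta L_j\,d\zeta/\zeta$. The functions $BL_j/\zeta$ are bounded. For $j\ge2$, $L_j/\zeta$ is bounded and uniformly continuous, and equals $1$ at $\zeta=0$. By (16),

$$
m-m_+=h(b_++b_-\zeta)-\epsilon\,\partial_sL_1,\qquad L_j=\frac{\epsilon}{2ik}\partial_sL_{j+1}-\frac{hBL_j}{2ik\zeta}.
$$

Put $\mathcal T\phi=(\kappa/\pi)\,\Gamma*[\phi\operatorname{Im}(b_++b_-\zeta)]$, and fix a small $\lambda>0$. For $2\le l\le n$, integration by parts gives

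$$
h=\mathcal Th+\frac\kappa\pi\operatorname{Im}\Big[\sum_{j=1}^{l-1}\Big(\frac{\epsilon}{2ik}\Big)^j\Gamma^{(j)}*\frac{hBL_j}{\zeta}-2ik\Big(\frac{\epsilon}{2ik}\Big)^l\Gamma^{(l)}*L_l\Big]+O(e^{-\lambda(s-s_1)}). \tag{17}
$$

We need the following estimate. Let $\phi$ be bounded, and let $W$ satisfy $|W'|\le\lambda W$ and $\inf W>0$. Then

$$
\phi=\mathcal T\phi+e,\quad\int_s^{s+1}|e|\le W(s)\quad\Longrightarrow\quad|\mathcal T\phi|+|(\mathcal T\phi)'|\le CW. \tag{18}
$$

To prove it, let $E=\sup|\mathcal T\phi|/W$, so that $|(\mathcal T\phi)'|\le C(E+1)W$. By (16), the integral of $\zeta$ over an interval of length at most one is $O(\epsilon+\delta)$. Also $(\kappa/\pi)\operatorname{Im}b_+=F'(g_+)+o(1)$, and $\Gamma*W\le(1+C\lambda)W$. Integrating by parts in the term of $\mathcal T\mathcal T\phi$ that contains $\zeta$ gives $E\le\ell E+C$, which proves (18).

Let $Z=\sup_{s\ge s_1}|\zeta|$, which we may assume is positive. Apply (18) to (17) with $l=n$ and $W=\epsilon^nZ+e^{-\lambda(s-s_1)}$. The sum in (17) carries a factor $\epsilon$ and can be absorbed, so $|h|\le CW$. In the regular part of $\Gamma^{(n)}*L_n$ we integrate by parts once more. As soon as $e^{-\lambda(s-s_1)}\le\epsilon^{n+1}Z$, we obtain

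$$
h=\mathcal Th-\frac{\kappa\epsilon^n}{\pi P_n}\operatorname{Im}\frac{L_n(\zeta)}{(2ik)^{n-1}}+O(\epsilon^{n+1}Z),\qquad|\mathcal Th|+|(\mathcal Th)'|\le C\epsilon^nZ. \tag{19}
$$

*Step 2: the amplitude.* Over a time $\Pi=\pi\epsilon/\operatorname{Re}k$, the variable $\zeta$ makes one uniform turn, with an error $O((\Delta+\epsilon^n)Z)$. From (16),

$$
\epsilon(|\zeta|^2)'=-\frac{2\Delta}{\operatorname{Re}k}|\zeta|^2+2h\big[(1-|\zeta|^2)\operatorname{Re}(b_+\bar\zeta)+O(\Delta|\zeta|)\big].
$$

To leading order, only the first harmonic of $h$ contributes over a turn. The term $\mathcal Th$ varies by $O(\epsilon^{n+1}Z)$ during it. Since $P_2=1$ and $P_4=-c^{-2}$, the first harmonic in (19) is in both cases $(4\Delta_n/k_+)\operatorname{Re}\zeta+o(\Delta_nZ)$. The mean of $\operatorname{Re}\zeta\operatorname{Re}(b_+\bar\zeta)$ is $(\frac14+o(1))|\zeta|^2$. Therefore

$$
|\zeta(s+\Pi)|^2-|\zeta(s)|^2=\frac{2\pi}{k_+^2}\Big[\big(\Delta_n(1-|\zeta|^2)-\Delta\big)|\zeta|^2+o(\Delta+\Delta_n)Z^2\Big]. \tag{20}
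$$

If $\Delta\ge(1+\rho)\Delta_n$, then (20) gives $\limsup|\zeta|\le Z/2$. Letting $s_1\to\infty$ shows that $\zeta\to0$ and $h\to0$. This proves part 2.

Suppose instead that $\Delta\le(1-\rho)\Delta_n$. Crossing the threshold synchronises the population almost completely. By (B5), $|\zeta|\ge1/2$ for a time $\epsilon^{-1/4}$ after $s_1$, and the same holds for our homogeneous solution. (The variable $\zeta$ of Appendix B differs from the present one by $O(\delta)$.) Formula (20) becomes valid within a time $O(|\log\epsilon|)$. It then drives $|\zeta|^2$ to within $o(1)$ of $1-\Delta/\Delta_n$ and keeps it there.

*Step 3: periodicity.* We use a planar projection, in the spirit of Smith [19]. Increase $s_1$ so that $h=O(\epsilon^2)$, $|\zeta|$ is bounded below, and $\arg\zeta$ increases at the rate $(2k_++o(1))/\epsilon$.

Take two such solutions with $\zeta_1(s_2)=\zeta_2(s_2)$ for some $s_2\ge s_1$. Put

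$$
\psi=h_1-h_2,\qquad W=e^{\lambda|s-s_2|-\lambda(s_2-s_1)},\qquad E=\sup_sW^{-1}\int_s^{s+1}|\psi|.
$$

The difference of the equations (16) is linear in $\zeta_1-\zeta_2$, with a coefficient whose real part is $O(\epsilon^{1/2})$. Solving from $s_2$ in both directions gives $\epsilon|\zeta_1-\zeta_2|\le CEW$.

Integration along a segment bounds the differences of $L_2$ and of $BL_1/\zeta$ by $C|\zeta_1-\zeta_2|(1+|\log|1+\zeta_1||)$. This logarithm has bounded integrals on unit intervals, as in (B4). Subtracting the identities (17) with $l=2$ therefore gives $\psi=\mathcal T\psi+e$, with $\int_s^{s+1}|e|\le C(1+\epsilon E)W$. By (18), $E\le C$. Thus

$$
\int_s^{s+1}|h_1-h_2|+\epsilon|\zeta_1-\zeta_2|(s)\le Ce^{-\lambda(s-s_1)},\qquad s_1\le s\le s_2. \tag{21}
$$

Let $\Omega$ be the $\omega$-limit set of our solution of the ordinary differential equations. It is compact by Lemma 1. Letting $s_1\to-\infty$ in (21) shows that $\zeta$ is injective on $\Omega$.

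Write $|\zeta|=\varrho(\varphi)$ as a function of the lifted angle. If $\varrho(\varphi+2\pi)-\varrho(\varphi)$ eventually has one sign, then $\varrho(2\pi j)$ converges. Otherwise consecutive turns meet at arbitrarily late times, with time lags that converge along a subsequence to some $\Pi_\infty$. Applying (21) to the solution and its translates gives $|\zeta(s+\Pi_\infty)-\zeta(s)|\le C_*e^{-\lambda s}$. Again $\varrho(2\pi j)$ converges.

Hence $\Omega$ meets the section $\arg\zeta=0$ in exactly one point. Every orbit in $\Omega$ returns to this section, so $\Omega$ is a periodic orbit, with period $(1+o(1))\pi\epsilon/k_+$. This proves part 3 and the existence of $\Phi_b$.

Finally, the homogeneous linearisation at $\Phi_+$ is

$$
\epsilon\zeta'=2ik\zeta+b_+h,\qquad(1+\partial_s)^2h=-\frac{2\kappa}{\pi}\operatorname{Re}(k\zeta).
$$

In the time $t$ it has an eigenvalue $2ik+\kappa b_+\epsilon^2/(4\pi k)+o(\epsilon^2)$. The real part is $(\Delta_2-\Delta+o(\Delta_2))/k_+$, which is positive under the assumption of part 1. ∎

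### B. Splitting

*Proof of Theorem 3.* A defect joining $\Phi_b$ to $\Phi_-$ satisfies (3), after reflection if necessary. By Theorem 1 it is a rigid travelling wave. Such a wave cannot tend at spatial infinity to a nonconstant function of time alone, so no such defect exists.

To prove (5), take $\tilde\Phi=\Phi_b$. Gronwall's inequality gives $|\Phi-\Phi_b|\le C_*e^{C_*s+\mu x}$. Together with Lemma 4, this yields a point $x_1$ such that, for $x\le x_1$, the initial data agree and $g$ stays close to $g_+$ for all $s\ge0$.

Put $W=e^{\beta s+\mu(x-x_1)}$. For $x\le x_1$ the pair is regular, in case (b), and $|F(g)-F(\tilde g)|\le\ell|\psi|$. For $x>x_1$ we have $W\ge1$.

Let $E\ge1+2v$ be the least constant with $\|\psi\|_s\le EW$ for $s\le S$. The Gronwall bound shows that it is finite. Equation (8) and Lemma 7 give

$$
E\le C+\Big(\frac{\ell}{1-\mu^2}+C\nu\Big)E.
$$

For small $\mu$ and $\nu$, this bounds $E$ independently of $S$. Lemma 1 and the synapse equation now give (5). ∎

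## V. Discussion

For slow synapses and weak heterogeneity, the next generation neural field selects a single front under (H), even when the state behind it is unstable. The reason it outruns the bulk oscillation is simple. A slow front synchronises each population as it passes, but gives neighbouring populations very different phases. Its wake has a wavenumber of order $\tau$, which the kernel attenuates by a factor of order $\tau^{-2}$. Over the range $\Delta_4\ll\Delta\ll\Delta_2$, the coupling can therefore sustain a bulk oscillation but not the oscillation that the front leaves behind.

This gives a mechanism for the two fronts seen in [11]. We have not estimated $\tau_0$, so we do not claim that the particular simulation in [11] falls under our theorems.

Several questions remain. We have confined the second interface to $|x|\le2Nt/\tau^2$, but have not found its speed or its profile. For $\Delta\le(1-\rho)\Delta_4$ it separates two different periodic states, and it is open whether it settles into a coherent front of the kind proposed in [11]. Our use of the rate model also requires monotonicity, so strong shunting ($g_+>2v$) and inhibition need other arguments.

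## Appendix A: The rate model

We adapt the barriers of Fife and McLeod [3] and the squeezing method of Chen [2] to a second-order synapse, a non-Lipschitz $F$ and a small persistent forcing.

*Proof of Lemma 3.* Let $\Gamma_c$ be the probability density that inverts $(1-\partial^2)(1+c\partial)^2$. If $f$ is bounded and nondecreasing and $G=\Gamma_c\otimes f$, then integration by parts gives

$$
\int(f-G)G'\,d\xi=2c\int(G'^2+G''^2)\,d\xi. \tag{A1}
$$

Given a continuous nondecreasing $G:[0,L]\to[\vartheta,g_+]$, let $f$ equal $0$ for $\xi<0$, $F(G)$ on $[0,L]$, and $g_+$ for $\xi>L$. As $c$ runs over $\mathbb R$, the value $(\Gamma_c\otimes f)(0)$ decreases strictly from $g_+$ to $0$. Choose $c$ to make it equal to $\vartheta$. The map $G\mapsto\Gamma_c\otimes f$ is continuous and compact, so it has a fixed point by Schauder's theorem.

For this fixed point $f\ge F(G)$ on $\mathbb R$, so (A1) and (H) give $c>0$. Then $G=\vartheta e^\xi$ for $\xi\le0$, and $\vartheta\le g_+/(2(1+c)^2)$, which bounds $c$.

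Letting $L\to\infty$ along a subsequence gives $G=\Gamma_{c_0}\otimes F(G)$, with $c_0\ge0$ and $G(\infty)\in\{g_0,g_+\}$. Identity (A1) excludes $g_0$, and then gives $c_0>0$. Both $G'$ and $H'$ are convolutions of $w$ with finite positive measures, which proves the remaining claims. ∎

*Proof of Lemma 4.* It suffices to treat $u$. We first establish three properties.

*Trapping.* For small $|p|$, we have $|F(G+p)-F(G)|\le\ell|p|$ outside a fixed interval. Its integral over that interval is $O(|p|)$, as one sees by using $G$ as the variable. Since $H'\ge H'(0)e^{-|\xi|}$,

$$
w\otimes|F(G+p)-F(G)|\le|p|(\ell+C_0H'). \tag{A2}
$$

Choose $\lambda_0\in(0,\frac12)$ with $(1-\lambda_0)^2>\ell$. For small $a$, let $p=2ae^{-\lambda_0s}+C\epsilon^{1/6}$ and $\sigma'=C_0p$. By (A2), $U(\xi+\sigma(s))+(p,p+p')$ is a supersolution of the forced rate model.

Comparison needs only the monotonicity of $F$. A uniform initial gap decays no faster than $e^{-s}$ while the order holds, so the order is never lost. Thus $u\le U(\xi+\sigma)+a$ at time $0$ implies

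$$
u\le U(\xi+\sigma+Ca+C\epsilon^{1/6}s)+2ae^{-\lambda_0s}+C\epsilon^{1/6}. \tag{A3}
$$

The corresponding lower bound holds too. We call $\sigma^+$ an *upper shift* at a given time if $u\le U(\xi+\sigma^+)+a$, and $\sigma^-$ a *lower shift* if $u\ge U(\xi+\sigma^-)-a$.

*Spreading.* Fix a small constant $p>0$ with $c'=c_0-C_0p\ge\frac34c_0$. By (A2), $U(c's-x)-p$ is a subsolution with margin $(1-\ell)p$. For large $\Lambda$ the function $U(c's+\Lambda-|x|)-p$ is still a subsolution, since the reflection changes the convolution by an arbitrarily small amount.

Hence there is $\Lambda_0$ with the following property. Suppose $u\ge g_+-p/2$ on an interval of length at least $\Lambda_0$. A time $s$ later, $u\ge g_+-2p$ on that interval enlarged at each end by $\frac34c_0s-\Lambda_0$.

*Squeezing.* Given $\delta$ and $\Lambda$, there are $T_1,h>0$ with the following property. For each small $a$ there is $T_2$ such that, for small $\epsilon$, an upper shift $\sigma$ at time $0$ gives the upper shift $\sigma+Ca$ at time $T_2$. It even gives $\sigma-h$, unless

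$$
|u-U(\xi+\sigma)|\le\delta\quad\text{on }|\xi+\sigma|\le\Lambda\text{ at time }T_1. \tag{A4}
$$

The first statement is (A3). For the second, take $\sigma=0$. On $[0,T_1+1]$, both $U-u$ and $D=F(G)-F(u_1)$ are at least $-o(1)$ as $a,\epsilon\to0$. Choose $T_1$ so that the initial terms in the variation of constants formula for $U-u$ are below $\delta/4$.

If (A4) fails at $x_0$, then $\int_0^{T_1}(w\otimes D_+)(x_0,s)\,ds\ge\delta/2$. Now use $w(x-x')\ge e^{-|x-x_0|}w(x_0-x')$. At time $T_1+1$ this gives $U-u\ge be^{-|\xi|}-o(1)$, with $b=b(\delta,\Lambda)>0$. Since $U'(\pm\infty)=0$,

$$
\sup_\xi\,[U(\xi)-U(\xi-2h)-be^{-|\xi|}]_+=o(h)\quad\text{as }h\to0.
$$

Fixing $h$ small and applying (A3) gives the upper shift $-h$. Lower shifts are treated in the same way.

*Conclusion.* By Fatou's lemma, we may compare $\liminf_{x\to-\infty}u$, $\limsup_{x\to\infty}u$ and $\sup_xu$ over a fixed time with homogeneous solutions of (2). We start these from $g_0+\rho/2$, $g_0-\rho/2$ and $2v+1$, so that they tend to $g_+$, $0$ and $g_+$. Upper and lower shifts therefore exist at some time. Call $L=\sigma^+-\sigma^-$ the width; we may take $L\ge0$.

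First choose $\delta$ and $\Lambda$ so that (A4) provides an interval to which the spreading property applies. In a time $T_2$, either the width falls by $h-Ca\ge h/2$, or such an interval appears near the upper barrier. In the second case it merges with the active half-line on its left within a time $2L/(3c_0)+C$. By (A3), the width is soon afterwards at most $L/2+C$. Thus the width eventually falls below a constant $L_0$ that does not depend on the solution.

Now let $\delta$ be arbitrary. By (A3) we may reduce $a$ at a bounded cost in width, and we take $\Lambda=L_0+C$. If (A4) holds for both shifts, then $G(0)-G(-L)\le2\delta$, so $L\le C\delta$. Otherwise the width falls by $h/2$. It never grows by more than $Ca$ in one step, so it eventually stays below $C(\delta+a)$.

By (A3), $u$ is then within $C(\delta+a)$ of a single translate of $U$ on every late time interval of length two. Interpolating these translates defines $X$, and renaming $\delta$ gives (9). ∎

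*Proof of Lemma 5.* Equation (10) preserves order and has the solution $U'$. Letting $p\to0$ in (A2) gives $w\otimes F'(G)\le\ell+C_0H'$. The trapping and squeezing arguments therefore apply without forcing, with $U(\xi+\sigma)$ replaced by $\sigma U'$ and $D=F'(G)(\sigma G'-\phi_1)$.

Trapping gives shifts $\pm C$ after a time that depends only on $a$. Each squeezing step reduces the width by $h/2$, unless $LG'(0)\le2\delta$. After a bounded number of steps, $\phi$ is thus within $C(\delta+a)$ of a bounded multiple of $U'$. Trapping keeps it there. ∎

## Appendix B: The response estimate

*Proof of Lemma 6.* Interpolate linearly between the two inputs and between the two initial states. This preserves regularity. It is enough to prove the estimate for the derivative $\dot m$ with respect to the interpolation parameter, with $A^0=F'(g)$. By (6),

$$
\epsilon\dot m'=2y\dot m+(v-m)\psi.
$$

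Put $a=\epsilon^{1/3}$ and $k=\max(|Q|^{1/2},N_0a)$, where $N_0$ is a large constant. Then $|k'|\le C/k$.

In case (a), let $s_1<s_2$ be the times at which $Q=\mp N_0^2a^2$, stopping at $S$ if it comes first. Then $s_2-s_1\le Ca^2$, and $k^2$ is comparable to $a^2+\min(s-s_1,1)$ for $s\ge s_1$. In case (b), put $s_1=s_2=0$; here $k$ is comparable to $1$.

*Below threshold.* Let $s\le s_1$. On the line $\operatorname{Re}y=-k/2$,

$$
\epsilon(\operatorname{Re}y+k/2)'\le-\tfrac34k^2+C\epsilon/k<0.
$$

Hence $\operatorname{Re}y\le-k/2$ persists. It follows that $\epsilon|y|'\le-k|y|/2+2k^2$ and $\epsilon(\operatorname{Im}y)'\le-a\operatorname{Im}y+\Delta$. So $|y|\le C$ and $\operatorname{Im}y\le\epsilon^{7/6}$.

The equation for $\dot m$ is damped at a rate of at least $\epsilon^{-2/3}$. The inequalities of Young and Hölder give $\|\dot m\|_s\le C\epsilon^{-1/3}W$ and $|\dot m|\le C\epsilon^{-1/2}W$. The imaginary part satisfies

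$$
\epsilon(\operatorname{Im}\dot m)'=2\operatorname{Re}y\operatorname{Im}\dot m+\operatorname{Im}y\,(2\operatorname{Re}\dot m-\psi),
$$

so $\|\operatorname{Im}\dot m\|_s\le C\epsilon^{1/6}W$. We may therefore take $A=0$ for $s<s_1$.

*An exact identity.* For $s\ge s_1$ define

$$
\zeta=\frac{ik-y}{ik+y},\quad Y=-\frac{2ik\epsilon\,\dot m}{(y+ik)^2},\quad p_\pm=\frac{i(q-k^2)}{2\epsilon k}\pm\frac{k'}{2k},\quad b_\pm=\frac{iQ'(g)}{2k}\pm\frac12 .
$$

Then $|\zeta|<1$, and direct differentiation gives

$$
\begin{aligned}
\zeta'&=\frac{2ik}{\epsilon}\zeta+(1+\zeta)(p_++p_-\zeta),\\
Y'&=\Big(\frac{2ik}{\epsilon}+p_++p_-+2p_-\zeta\Big)Y+(1+\zeta)(b_++b_-\zeta)\psi,
\end{aligned}\tag{B1}
$$

$$
\dot m=(b_++b_-\zeta)\psi+p_-Y-\Big(\frac{Y}{1+\zeta}\Big)'. \tag{B2}
$$

We have $|p_\pm|\le Ck^{-2}$ and $|b_\pm|\le C/k$. For $s\ge s_2$ we also have

$$
\operatorname{Re}(p_++p_-)\le0,\qquad|(p_-/k)'|\le C(k^{-5}+k^{-3}|g''|).
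$$

At $s_1$, the bound on $\dot m$ gives $|Y/(1+\zeta)|=\epsilon|\dot m|/|y+ik|\le C\epsilon^{1/6}W$.

*The size of $Y$.* Substitute $\zeta=\epsilon(\zeta'+O(k^{-2}))/(2ik)$ and integrate by parts. Since $\epsilon k^{-3}\le1$ and $\epsilon\int_{s_2}^{s_2+1}k^{-5}\le C$, we find

$$
\Big|\int_{s'}^sp_-\zeta\Big|\le C\big(1+\epsilon(s-s')\big).
$$

On $[s_1,s_2]$ this is immediate, because the integrals of $|p_\pm|$ are bounded there. The propagator for $Y$ is therefore at most $Ce^{C\epsilon(s-s')}$.

Hölder's inequality now gives $|Y|\le Ck^{1/2}W$ for $s\le s_1+1$. The growth condition on $W$ gives $|Y|\le CW/\beta$ afterwards. Using $\epsilon a^{-5/2}=\epsilon^{1/6}$, we conclude that

$$
\epsilon k^{-3}|Y|\le C\nu W,\qquad\epsilon\int_J\big[(k^{-5}+k^{-3}|g''|)|Y|+k^{-4}|\psi|\big]\le C\nu W \tag{B3}
$$

on intervals $J$ of length at most one.

*The first term of (B2).* Set $A=(\kappa/\pi)\operatorname{Im}(b_++b_-\zeta)$ for $s\ge s_1$. Both $A$ and $F'(g)$ have at worst an inverse square root singularity, so they are bounded in $L^{4/3}$. Their integrals over $[s_1,s_2]$ are $O(a)$.

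For $s\ge s_2$ we have $(\kappa/\pi)\operatorname{Im}b_+=F'(g)$. The same integration by parts as above gives $\int_Jb_-\zeta=O(\epsilon a^{-2})=O(a)$. Thus $A$ has the stated properties.

*The second term.* The integral of $|p_-Y|$ over $[s_1,s_2]$ is $O(\epsilon^{1/6}W)$. For $s\ge s_2$, (B1) gives

$$
p_-Y=\Big(\frac{\epsilon p_-Y}{2ik}\Big)'+O\big(\epsilon(k^{-5}+k^{-3}|g''|)|Y|+\epsilon k^{-4}|\psi|\big).
$$

By (B3), its convolution with $\alpha$ is $O(\nu W)$.

*The third term.* This term is nearly singular at each spike volley, where $\zeta$ passes close to $-1$. Put $\mathcal L=\zeta^{-1}\log(1+\zeta)$. Then

$$
\|\mathcal L\|_s\le C. \tag{B4}
$$

To see this, cut time into intervals of length comparable to $\epsilon/k$ and rescale each to unit length. By (B1), $\zeta$ then has bounded velocity, and $\operatorname{Im}\zeta$ decreases at a definite rate near $-1$. There are boundedly many passages near $-1$, and each gives at worst a logarithmic singularity.

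We have $\mathcal L+\zeta\,\partial_\zeta\mathcal L=(1+\zeta)^{-1}$, and both $(1+\zeta)\mathcal L$ and $(1+\zeta)\partial_\zeta\mathcal L$ are bounded. Hence (B1) gives

$$
\frac{Y}{1+\zeta}=\Big(\frac{\epsilon Y\mathcal L}{2ik}\Big)'+O\big(\epsilon k^{-3}|Y|(1+|\mathcal L|)+\epsilon k^{-2}|\psi|\big).
$$

Convolve the third term of (B2) with $\alpha$ and integrate by parts twice. The boundary terms at $s_1$ are $O(\epsilon^{1/6}W)$. Since $\alpha(0)=0$, the only boundary term at $s$ is $\epsilon Y\mathcal L/(2ik)$. By (B3) and (B4), this term and the remaining integrals have norm at most $C\nu W$. ∎

*Synchrony after the crossing.* Equation (B1) also gives

$$
(1-|\zeta|^2)'=\operatorname{Re}(p_++p_-+2p_-\zeta)\,(1-|\zeta|^2)+\frac{\Delta}{\epsilon k}|1+\zeta|^2 .
$$

In case (a), $1-|\zeta(s_1)|^2\le4\operatorname{Im}y/k\le4\epsilon^{5/6}$. The bound on the propagator yields

$$
1-|\zeta(s)|^2\le C\epsilon^{1/2}(1+s-s_1)\,e^{C\epsilon(s-s_1)}. \tag{B5}
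$$

The same estimate holds in case (b) whenever $1-|\zeta(0)|^2\le\epsilon^{1/2}$.
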